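\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\title{\LARGE\bf Robust Data-Driven Output Regulation via Cost Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the robust stability theorem of Liu,
Wang, and Xie for data-driven predictive output regulation. The hypotheses
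are theirs. The linear plant is square, controllable, observable, and
nonresonant at the $T$-th roots of unity. The exosignal is $T$-periodic
with known phase, the regulator input is interior to a compact constraint
set, and the data are persistently exciting. The key step is a comparison
at a single time instant: for each admissible input sequence, the
regularized cost computed from noisy data equals the true cost up to an
error linear in the output-noise bound. Stability can then be argued on the
true plant alone, without shifting a noisy optimizer, solving a problem of
shorter horizon, or analyzing the sensitivity of a quadratic program. For a
long enough horizon and small enough noise, we obtain feasibility, input
constraint satisfaction, and practical exponential stability on a
prescribed sublevel set of the original Lyapunov function. The perturbation
terms in the Lyapunov inequalities are linear in the noise bound.
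\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimal
control problem at every sampling instant. Its stability is usually proved
by shifting the current optimizer to obtain a candidate for the next
problem. Even without terminal ingredients, this takes only a few lines
when the model is exact and the stage cost is detectable \cite{grimm}.

Data-driven predictive control (DDPC) replaces the model by Hankel matrices
of recorded signals \cite{willems,coulson}. Noise is accommodated by a
slack variable and a penalty on the Hankel coefficients. The prediction is
then no longer a plant trajectory, and closed-loop proofs carry a
prediction error from one optimization problem to the next
\cite{berberich,bongard,yang}.

In output regulation, the target is a motion generated by an exosystem. For
periodic exosignals, K\"ohler et al.\ \cite{kohler} showed that MPC finds
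this motion if the change of the input over one period is penalized. Liu,
Wang, and Xie \cite{liu} developed a data-driven version of that
controller. Their main result \cite[Theorem~3]{liu} establishes recursive
feasibility and practical stability when both the recorded and the online
outputs are noisy.

Table~\ref{tab:proofs} compares the routes to guarantees of this kind. The
proof in \cite{liu} follows Bongard et al.\ \cite{bongard} and builds three
candidates for the noisy problem. The first gives a local cost bound. The
second shifts the noisy optimizer into a problem of horizon $L-1$. The
third restores horizon $L$. Each needs estimates for its coefficients,
slack, and outputs. A shorter route for setpoint stabilization
\cite{inherent} converts noise into an input disturbance through the
sensitivity of quadratic programs. It assumes polytopic constraints, a
constraint qualification, and penalty weights proportional to
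$\be^{\beta_1}$ and $\be^{-\beta_2}$ with $\beta_1+\beta_2<2$, where $\be$
is the noise bound. It therefore does not cover \cite{liu}, where the input
set is only compact and $\beta_1=\beta_2=1$.

\begin{table}[t]
\centering
\caption{Routes to closed-loop guarantees with noisy data.}
\label{tab:proofs}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\hline
 & Noise is handled & Input set & Cost in the\\
 & through & & Lyapunov function\\
\hline
\cite{liu} & shifted noisy optimizers & compact & regularized\\
\cite{inherent} & sensitivity of minimizers & polytope & nominal\\
This paper & one cost comparison & compact & regularized\\
\hline
\end{tabular}
\end{table}

We fix the input sequence and minimize over all the other variables. The
noisy problem and the true problem then become minimizations over the same
set, and their objectives turn out to be uniformly close. The reason is
that a point which pays a penalty $\rho$ can distort the predicted output
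by only $O(\sqrt{\be\rho}+\be)$, while
$\rho-c\sqrt{\be\rho}\ge-c^2\be/4$. DDPC thus applies an almost optimal
input of model-based MPC. That suffices, because the one-step estimate of
\cite{grimm,kohler} does not use optimality.

Under the hypotheses of \cite[Theorem~3]{liu}, recalled below, the paper
contributes the following.
\begin{itemize}
\item[c1)] A two-sided comparison of the regularized and true costs, valid
for all admissible input sequences (Lemma~\ref{lem:compare}).
\item[c2)] A proof of that theorem in full, for the same controller and
Lyapunov function, with perturbation terms linear in $\be$
(Theorem~\ref{thm:main}). Only textbook facts on linear systems are used
without proof.
\item[c3)] The noise-free stability results of \cite{liu}, obtained from
the same argument (Corollary~\ref{cor:nominal}).
\end{itemize}

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its
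induced norm, $\|z\|_P^2=z^\top Pz$, and $\col(\cdot)$ for vertical
stacking. For a signal $z$, let $z_{[a,b]}=\col(z_a,\ldots,z_b)$. The
pseudoinverse of $H$ is $H^\dagger$.

\section{Trajectory Parametrization for LTI Systems with Exosignals}

The plant and the exosystem are
\begin{subequations}\label{eq:sys}
\begin{align}
w_{t+1}&=Sw_t,\\
x_{t+1}&=Ax_t+Bu_t+Ew_t,\\
y_t&=Cx_t+Fw_t,
\end{align}
\end{subequations}
with $x_t\in\R^n$, $u_t\in\R^m$, and regulation error $y_t\in\R^p$. Put
$\Obs_k=\col(C,CA,\ldots,CA^{k-1})$. As in \cite{liu}, one exosignal
$w_t=S^tw_0$ drives both the experiment and the closed loop, and its phase
is known. That is, the controller knows a signal $\M$ such that
\begin{equation}\label{eq:basis}
w_t=\mathcal L\M(t)\quad\text{for all }t,
\end{equation}
where the constant matrix $\mathcal L$ is unknown \cite{bisoffi}. If
$S^T=I$, then $S$ is diagonalizable. In that case $\M$ lists the linearly
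independent signals among the real and imaginary parts of $\lambda^t$, for
the eigenvalues $\lambda$ of $S$, and is $T$-periodic.

Let $(x^{\rm d},u^{\rm d},y^{\rm d})$ be the noise-free experiment on
$[0,N-1]$. For a horizon $L$ and a past window of length $\iota$, let
$H_x$, $H_u$, $H_y$, and $H_M$ have the respective columns
\[
x^{\rm d}_i,\quad u^{\rm d}_{[i,i+L+\iota-1]},\quad
y^{\rm d}_{[i,i+L+\iota-1]},\quad \M(i),
\]
for $i=0,\ldots,N-L-\iota$.

\begin{definition}[{\cite[Definition~1]{liu}}]
The data are persistently exciting of order $L+\iota$ if
$H:=\col(H_x,H_u,H_M)$ has full row rank.
\end{definition}

We need the following form of \cite[Theorem~1]{liu}.

\begin{lemma}\label{lem:super}
Let $(x,u,y)$ be a trajectory of \eqref{eq:sys} on $[t-\iota,t+L-1]$. If
$H_ug=u_{[t-\iota,t+L-1]}$ and $H_Mg=\M(t-\iota)$, then
\begin{equation}\label{eq:super}
H_yg=y_{[t-\iota,t+L-1]}+\Obs_{L+\iota}(H_xg-x_{t-\iota}).
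\end{equation}
\end{lemma}
\begin{proof}
By superposition, $H_yg$ is the response to the input $H_ug$ from the plant
state $H_xg$ and the exosystem state $\mathcal LH_Mg=w_{t-\iota}$. The
given trajectory has the same input and exosignal, so the two outputs
differ by a free response.
\end{proof}

\section{Nominal Estimates for Output Regulation}
\label{sec:nominal}

This section concerns the true plant and involves neither data nor noise.

\subsection{Problem Formulation}

Let $m=p$, and let the input set $\U\subset\R^m$ be compact. The task is to
make $y_t$ small while keeping $u_t\in\U$. The next five assumptions amount
to Assumptions~1--6 of \cite{liu}, whose nonresonance condition at the
eigenvalues of $S$ is contained in the last two.

\begin{assumption}[Regulator equations]\label{as:reg}
Some pair $(\Pi,\Gamma)$ solves $\Pi S=A\Pi+B\Gamma+E$ and $C\Pi+F=0$.
\end{assumption}
\begin{assumption}[Minimality]\label{as:min}
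$(A,B)$ is controllable, and $(A,C)$ is observable with observability index
$\iota$.
\end{assumption}
\begin{assumption}[Input margin]\label{as:margin}
There is $r_{\U}>0$ such that, for every $t$, the set $\U$ contains the
closed ball of radius $r_{\U}$ about $\Gamma w_t$.
\end{assumption}
\begin{assumption}[Periodicity]\label{as:per}
$S$ is known, and $S^T=I$ for a positive integer $T$.
\end{assumption}
\begin{assumption}[Nonresonance]\label{as:nonres}
The square matrix
$\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ is
invertible whenever $\lambda^T=1$.
\end{assumption}

\subsection{Error System}

Extend $w$ periodically to negative times. The deviations
$\hat x_t=x_t-\Pi w_t$ and $\hat u_t=u_t-\Gamma w_t$ obey
\begin{equation}\label{eq:dev}
\hat x_{t+1}=A\hat x_t+B\hat u_t,\qquad y_t=C\hat x_t.
\end{equation}
For fixed $Q,R\succ0$, define the input increment, the stage cost, and the
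augmented error by
\begin{align*}
v_t&=u_t-u_{t-T}=\hat u_t-\hat u_{t-T},\\
\ell_t&=\|y_t\|_Q^2+\|v_t\|_R^2,\\
e_t&=\col\bigl(y_{[t-\iota,t-1]},\hat u_{[t-\iota,t-1]},
\hat u_{t-1},\ldots,\hat u_{t-T}\bigr).
\end{align*}
The augmented regulator manifold is given by $e_t=0$.

Put $\nu=\max\{\iota,T\}$. The map
\begin{equation}\label{eq:coords}
(\hat x_{t-\iota},\hat u_{[t-\nu,t-1]})\mapsto e_t
\end{equation}
is linear and independent of $t$. It is injective because $\Obs_\iota$ is.
Hence its arguments, and also $\hat x_t$, are linear functions of $e_t$. On
the range $\mathcal E$ of \eqref{eq:coords} we therefore have a linear
system
\begin{equation}\label{eq:err}
e_{t+1}=\mathcal Ae_t+\mathcal Bv_t,\qquad y_t=\mathcal Ce_t.
\end{equation}

\subsection{One-Step Decrease}

We first record the usual detectability and stabilizability estimates.

\begin{proposition}\label{prop:struct}
Let Assumptions~\ref{as:reg}--\ref{as:nonres} hold.
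\begin{itemize}
\item[(i)] There are $\epsilon_o>0$ and a symmetric $P\succeq\epsilon_oI$
such that, along every plant trajectory, $W(e):=\|e\|_P^2$ satisfies
\begin{equation}\label{eq:storage}
W(e_{t+1})\le W(e_t)+\ell_t-\epsilon_o\|e_t\|^2.
\end{equation}
\item[(ii)] For any such pair, there are $\delta>0$ and
$\gamma_s\ge\epsilon_o$ such that, whenever $\|e_t\|^2\le\delta$, some
inputs $u_t,u_{t+1},\ldots\in\U$ achieve
\begin{equation}\label{eq:local}
W(e_t)+\sum_{s\ge t}\ell_s\le\gamma_s\|e_t\|^2.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:struct}.
\end{proof}

From now on, $(P,\epsilon_o)$ is \emph{any} pair as in (i), and
$\delta,\gamma_s$ are as in (ii). These quantities do not depend on $L$ or
on the data. For $\bu\in\U^L$, let
\begin{equation}\label{eq:Z}
Z_t(\bu)=W(e_t)+\sum_{s=t}^{t+L-1}\ell_s,\qquad V_t=\min_{\U^L}Z_t,
\end{equation}
where the stage costs are those of the true plant, continued from its
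history at time $t$ with $u_{[t,t+L-1]}=\bu$. The next lemma is the
averaging argument of \cite{grimm}, in the local form of
\cite[Theorem~1]{kohler}, stated for inputs that need not be optimal.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:reg}--\ref{as:nonres} hold. If $\bu\in\U^L$
satisfies $Z_t(\bu)\le\epsilon_o\delta L$ and its first entry is applied,
then
\begin{equation}\label{eq:step}
V_{t+1}\le\Bigl(1+\frac{\gamma_s}{\epsilon_oL}\Bigr)Z_t(\bu)
-\epsilon_o\|e_t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Sum \eqref{eq:storage} along the response to $\bu$, and use
$W(e_{t+L})\ge\epsilon_o\|e_{t+L}\|^2$. This gives
$\epsilon_o\sum_{s=t+1}^{t+L}\|e_s\|^2\le Z_t(\bu)$. Hence some
$\tau\in\{t+1,\ldots,t+L\}$ has
\[
\|e_\tau\|^2\le Z_t(\bu)/(\epsilon_oL)\le\delta.
\]
Follow $\bu$ before time $\tau$, and the inputs of
Proposition~\ref{prop:struct}(ii) from then on. We obtain
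\[
V_{t+1}\le W(e_{t+1})+\sum_{s=t+1}^{\tau-1}\ell_s+\gamma_s\|e_\tau\|^2.
\]
By \eqref{eq:storage}, the first two terms total at most
$Z_t(\bu)-\epsilon_o\|e_t\|^2$.
\end{proof}

\section{Robust DDPC with Periodic Exosignals}

\subsection{Robust DDPC}

The recorded and online outputs are
$\tilde y^{\rm d}_t=y^{\rm d}_t+\varepsilon^{\rm d}_t$ and
$\tilde y_t=y_t+\varepsilon_t$, where
$\|\varepsilon^{\rm d}_t\|_\infty,\|\varepsilon_t\|_\infty\le\be$. Write
$\tilde H_y=H_y+H_\varepsilon$ for the noisy Hankel matrix. Let
$\tilde e_t$ be $e_t$ with $\tilde y$ in place of $y$.

Fix weights $\lambda_g,\lambda_h,\mu>0$. The regularization center
$g_t^{\rm c}$ minimizes $\|\tilde H_yg\|^2+\mu\|g\|^2$ over those $g$ for
which $H_Mg=\M(t-\iota)$ and the input sequence $H_ug$ is $T$-periodic. The
penalty is
\begin{equation}\label{eq:rho}
\rho=\lambda_g\be\|g-g_t^{\rm c}\|^2+\frac{\lambda_h}{\be}\|h\|^2.
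\end{equation}
With $\bar u_k:=u_{t+k}$ for $k<0$, the controller of \cite{liu} solves
\begin{subequations}\label{eq:ddpc}
\begin{align}
\min_{\bu,\bar y,g,h}\ &\sum_{k=0}^{L-1}
\bigl(\|\bar y_k\|_Q^2+\|\bar u_k-\bar u_{k-T}\|_R^2\bigr)+\rho\\
\text{s.t.}\ &\tilde H_yg=\bar y_{[-\iota,L-1]}+h,\label{eq:ddpc:y}\\
&H_ug=\bar u_{[-\iota,L-1]},\quad H_Mg=\M(t-\iota),\label{eq:ddpc:u}\\
&\bar y_{[-\iota,-1]}=\tilde y_{[t-\iota,t-1]},\label{eq:ddpc:init}\\
&\bu=\bar u_{[0,L-1]}\in\U^L,
\end{align}
\end{subequations}
and applies the first input of any minimizer. It starts at a time
$t_0\ge\iota$. Inputs before $t_0$, including the initial contents of the
input memory, are arbitrary.

Let $J_t^*$ be the optimal value of \eqref{eq:ddpc}, and put
\begin{equation}\label{eq:Y}
Y_t=J_t^*+W(\tilde e_t),\qquad \sigma_t=\|\tilde e_t\|^2.
\end{equation}
In the notation of \cite{liu}, $\tilde e_t=\tilde\xi^a_t-\Pi^a\omega_t$ is
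the measured history minus its value on the regulated motion. The storage
function $W^a$ used there is an admissible choice of $W$. Thus $Y_t$ and
$\sigma_t$ are the quantities $Y_L^f(\tilde\varrho^a_t)$ and
$\sigma^a(\tilde\varrho^a_t)$ of \cite[Theorem~3]{liu}.

\subsection{Main Results}

Let $\tilde Z_t(\bu)$ be $W(\tilde e_t)$ plus the optimal value of
\eqref{eq:ddpc} with $\bu$ held fixed, so that
$Y_t=\min_{\U^L}\tilde Z_t$.

The letter $c$ denotes positive constants that may change from line to
line. They may depend on the plant, the exosignal, $\U$, the weights, $P$,
$L$, and the noise-free data. They never depend on $t$, $\bu$,
$\be\in(0,1]$, the noise realization, or the initial condition.

\begin{lemma}[Cost comparison]\label{lem:compare}
Let Assumptions~\ref{as:reg}--\ref{as:nonres} hold, let the data be
persistently exciting of order $L+\iota$, and let $0<\be\le1$. For every
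plant history, \eqref{eq:ddpc} has a minimizer, also when $\bu\in\U^L$ is
held fixed, and
\begin{equation}\label{eq:compare}
\sup_{\bu\in\U^L}|\tilde Z_t(\bu)-Z_t(\bu)|\le c\be\,(1+\|e_t\|)^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

Lemmas~\ref{lem:step} and \ref{lem:compare} yield the main theorem.

\begin{theorem}[Robust stability]\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:nonres} hold. Given $\bar Y>0$, set
\[
\gamma_{\bar Y}=\max\{\gamma_s,\bar Y/\delta\},\qquad
\tilde L_{\bar Y}=\gamma_s\gamma_{\bar Y}/\epsilon_o^2.
\]
Let $L>\tilde L_{\bar Y}$, and let the data be persistently exciting of
order $L+\iota$. Then there are $\hat\varepsilon_L,c_L>0$ with the
following property. If $0<\be\le\hat\varepsilon_L$ and $Y_{t_0}\le\bar Y$,
then for all $t\ge t_0$ problem \eqref{eq:ddpc} is feasible, $u_t\in\U$,
$Y_t\le\bar Y$, and
\begin{subequations}\label{eq:main}
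\begin{align}
\epsilon_o\sigma_t\le Y_t&\le\gamma_{\bar Y}\sigma_t+c_L\be,
\label{eq:bounds}\\
Y_{t+1}-Y_t&\le-\tilde\alpha_L\sigma_t+c_L\be,\label{eq:decrease}
\end{align}
\end{subequations}
where $\tilde\alpha_L=\epsilon_o(1-\tilde L_{\bar Y}/L)>0$. Moreover, with
$q=1-\tilde\alpha_L/\gamma_{\bar Y}\in(0,1)$,
\begin{equation}\label{eq:exp}
\epsilon_o\sigma_t\le\gamma_{\bar Y}\,q^{t-t_0}\sigma_{t_0}
+\frac{3c_L\be}{1-q}.
\end{equation}
In particular, the augmented regulator manifold is practically
exponentially stable, and $\|e_t\|$, $\|x_t-\Pi w_t\|$, and $\|y_t\|$ have
ultimate bounds of order $\sqrt{\be}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This is \cite[Theorem~3]{liu}, with both of its class-$\mathcal K_\infty$
functions $\alpha_L$ and $\alpha_8$ equal to $\be\mapsto c_L\be$. The
noise-free results \cite[Corollary~1 and Theorem~2]{liu} follow in the same
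way.

\begin{corollary}[Noise-free data]\label{cor:nominal}
Suppose there is no noise. In \eqref{eq:ddpc}, set $h=0$ and delete $\rho$.
Then Theorem~\ref{thm:main} holds with $\be=0$. Suppose further that the
increment is replaced by $v_t=u_t-\Gamma w_t$ in all costs, and that the
last $T$ blocks of $e_t$ are dropped. Then the same holds for any exosignal
satisfying \eqref{eq:basis}, without Assumptions~\ref{as:per} and
\ref{as:nonres}.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:super} and the rank of $H$ make every $\bu\in\U^L$ feasible.
By \eqref{eq:super} and \eqref{eq:ddpc:init}, every feasible point has
$H_xg=x_{t-\iota}$, so its prediction is exact. Hence $\tilde Z_t=Z_t$, and
Appendix~\ref{app:main} applies with no error terms. In the second case,
$v\equiv0$ and $y\equiv0$ give $e_t=0$ after $\iota$ steps. This replaces
Step~I of Appendix~\ref{app:struct}, and the remaining arguments for
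Section~\ref{sec:nominal} are unchanged, with $\nu=\iota$.
\end{proof}

\begin{remark}[Relation to earlier estimates]
The feasible point used for the upper bound in \eqref{eq:compare} is the
standard one \cite{berberich,bongard,liu}, and a one-sided cost bound is
the first step in \cite{inherent}. Bounding the prediction error by the
slack and the coefficients goes back to \cite{berberich}. The closest
antecedent of the lower bound is due to Huang et al.\
\cite[Corollary~III.2]{huang}. They let a penalty absorb the prediction
error, and bound the realized open-loop cost of a min--max scheme by twice
its optimal value. The point here is that the comparison is two-sided, with
an additive error $O(\be)$. This lets the model-based decrease pass to the
regularized value function.
\end{remark}

\begin{remark}[Regularization center]
The proof uses only $\|g_t^{\rm c}\|\le c$. Theorem~\ref{thm:main}
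therefore holds for every uniformly bounded center, including
$g_t^{\rm c}=0$, with other values of $c_L$ and $\hat\varepsilon_L$.
\end{remark}

\section{Conclusions}

Once its auxiliary variables are eliminated, the robust DDPC problem is the
model-based problem with an objective perturbed by $O(\be)$ on bounded sets
of errors. Under the hypotheses of \cite{liu}, this reduces robust output
regulation to one estimate on the true plant. The argument relies on the
two problems having the same admissible inputs. Output constraints, which
are also absent from \cite{liu}, would need a further argument.

\appendices

\section{Proof of Proposition~\ref{prop:struct}}\label{app:struct}

Detectability of the augmented system is known \cite{kohler,liu}; we check
it directly on trajectories. Step~II is the standard construction of a
storage function, cf.\ \cite{cai}.

\begin{proof}
\textbf{Step I.} Suppose that $v_t=0$ and $y_t=0$ for all $t\ge0$ in
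\eqref{eq:err}. Then $\hat u$ is $T$-periodic. The free response
$\hat x_{t+T}-\hat x_t=A^t(\hat x_T-\hat x_0)$ has zero output, so
$\hat x_T=\hat x_0$ by observability. For $\lambda^T=1$, set
\[
(X_\lambda,U_\lambda)=\sum_{t=0}^{T-1}\lambda^{-t}(\hat x_t,\hat u_t).
\]
By \eqref{eq:dev}, $\lambda X_\lambda=AX_\lambda+BU_\lambda$ and
$CX_\lambda=0$. Assumption~\ref{as:nonres} gives $U_\lambda=0$ for every
such $\lambda$. Thus $\hat u_t=0$ for $t\ge0$, and $e_t=0$ for $t\ge\nu$.
Hence $(\mathcal A,\mathcal C)$ is detectable on $\mathcal E$.

\textbf{Step II.} Choose $G$ so that $\mathcal A-G\mathcal C$ is Schur
stable. There are then a positive definite quadratic form $W_0$ on
$\mathcal E$ and $\theta\in(0,1)$ with
$W_0((\mathcal A-G\mathcal C)e)\le\theta^2W_0(e)$. Since
$e_{t+1}=(\mathcal A-G\mathcal C)e_t+Gy_t+\mathcal Bv_t$, convexity gives
\begin{align*}
W_0(e_{t+1})&\le\theta W_0(e_t)+\frac{W_0(Gy_t+\mathcal Bv_t)}{1-\theta}\\
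&\le\theta W_0(e_t)+\kappa\ell_t
\end{align*}
for some $\kappa>0$. Extend $W_0/\kappa$ to a positive definite form
$\|\cdot\|_P^2$ on the ambient space. Then (i) holds with
$\epsilon_o=(1-\theta)\lambda_{\min}(P)$.

\textbf{Step III.} By controllability, some inputs $\hat u_{[t,t+n-1]}$,
linear in $\hat x_t$ and hence in $e_t$, give $\hat x_{t+n}=0$. Continue
with $\hat u_s=0$. All $y_s$ and $v_s$ with $s\ge t$ are then linear in
$e_t$, and they vanish for $s\ge t+n+T$. These linear maps depend only on
$s-t$, so \eqref{eq:local} holds for a large enough
$\gamma_s\ge\epsilon_o$. For small enough $\delta$, the bound
$\|e_t\|^2\le\delta$ gives $\|\hat u_s\|\le r_{\U}$ for all $s\ge t$. Then
$u_s\in\U$ by Assumption~\ref{as:margin}, which proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\begin{proof}
Fix $\bu\in\U^L$ and put $b=1+\|e_t\|$. Let $\by=y_{[t-\iota,t+L-1]}$
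consist of the true past outputs followed by the true response to $\bu$.
Set
\[
z=\col\bigl(x_{t-\iota},u_{[t-\iota,t-1]},\bu,\M(t-\iota)\bigr).
\]
The map \eqref{eq:coords} is injective, and $\U$, $w$, and $\M$ are
bounded. Together with the noise bound, this gives
\[
\|z\|+\|\by\|\le cb,\qquad
\|H_\varepsilon\|+\|\tilde e_t-e_t\|\le c\be.
\]
In particular, $|W(\tilde e_t)-W(e_t)|\le c\be b$. The vector
$g_0=H^\dagger\col(0,0,\M(t-\iota))$ is feasible in the problem defining
the center. Hence
$\mu\|g_t^{\rm c}\|^2\le(\|\tilde H_y\|^2+\mu)\|g_0\|^2\le c$.

The input terms of $\tilde Z_t(\bu)$ and $Z_t(\bu)$ coincide. It remains to
consider
\[
D:=\rho+\sum_{k=0}^{L-1}\bigl(\|\bar y_k\|_Q^2-\|y_{t+k}\|_Q^2\bigr).
\]
Among the feasible points with input $\bu$, we show that one has
$D\le c\be b^2$ and that all have $D\ge-c\be b^2$. Write $\bar y$ for
$\bar y_{[-\iota,L-1]}$.

\textbf{Step I.} With $\eta=\col(\varepsilon_{[t-\iota,t-1]},0)$, take
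\[
g=H^\dagger z,\qquad\bar y=\by+\eta,\qquad h=H_\varepsilon g-\eta.
\]
Since $Hg=z$, Lemma~\ref{lem:super} gives $H_yg=\by$, so this point is
feasible. Its future outputs are exact, $\|g\|\le cb$, and
$\|h\|\le c\be b$. Therefore $D=\rho\le c\be b^2$.

The feasible set is thus nonempty and closed, whether $\bu$ is fixed or
free. The continuous objective is coercive in $(g,h)$, and $(g,h)$
determines the other variables linearly. Hence minimizers exist.

\textbf{Step II.} Take any feasible point with input $\bu$. Put
$r=H_\varepsilon g-h$ and $d=H_xg-x_{t-\iota}$. By \eqref{eq:ddpc:y},
\eqref{eq:ddpc:u}, and Lemma~\ref{lem:super},
\[
\bar y-\by=\Obs_{L+\iota}d+r.
\]
By \eqref{eq:ddpc:init}, the first $\iota$ blocks on the left equal
$\varepsilon_{[t-\iota,t-1]}$. Since $\Obs_\iota$ is injective,
$\|d\|\le c(\|r\|+\be)$. Using $\|g_t^{\rm c}\|\le c$ and then
\eqref{eq:rho}, we get
\begin{align*}
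\|\bar y-\by\|&\le c\bigl(\|h\|+\be\|g-g_t^{\rm c}\|+\be\bigr)\\
&\le c\bigl(\sqrt{\be\rho}+\be\bigr).
\end{align*}
A convex quadratic lies above its tangent, and $\|\by\|\le cb$. Therefore
\[
D\ge\rho-cb\bigl(\sqrt{\be\rho}+\be\bigr)
\ge-\bigl(\tfrac14c^2b^2+cb\bigr)\be,
\]
where the last step completes the square in $\sqrt\rho$. As $b\ge1$, this
proves \eqref{eq:compare}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\be\le1$. By Lemma~\ref{lem:compare}, \eqref{eq:ddpc} always has a
minimizer, so the closed loop is defined and $u_t\in\U$. The constants $c$
may now also depend on $\bar Y$, $\epsilon_o$, $\delta$, and $\gamma_s$.
Suppose that $Y_t\le\bar Y$ at some $t\ge t_0$.

\textbf{Step I.} We have $\epsilon_o\sigma_t\le W(\tilde e_t)\le Y_t$,
which is the lower bound in \eqref{eq:bounds}. It follows that
$\|e_t\|\le c$ and, as $u_t\in\U$, that $\|e_{t+1}\|\le c$. Hence
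$|\sigma_t-\|e_t\|^2|\le c\be$, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:close}
|\tilde Z_s-Z_s|\le c\be\ \text{ on }\U^L,\qquad s=t,\,t+1.
\end{equation}
In particular, $Y_s\le V_s+c\be$ at both times.

If $\|e_t\|^2\le\delta$, then $V_t\le\gamma_s\|e_t\|^2$ by
\eqref{eq:local}. Otherwise $Y_t\le\bar Y\le(\bar Y/\delta)\|e_t\|^2$. In
both cases $Y_t\le\gamma_{\bar Y}\sigma_t+c\be$.

\textbf{Step II.} Let $\bu^*$ be the input sequence selected at time $t$.
Then $\tilde Z_t(\bu^*)=Y_t$, so $Z_t(\bu^*)\le Y_t+c\be$ by
\eqref{eq:close}. From $L>\tilde L_{\bar Y}$ and $\gamma_s\ge\epsilon_o$ we
get $\epsilon_o\delta L>\delta\gamma_{\bar Y}\ge\bar Y$. Choose
$\hat\varepsilon_L\in(0,1]$ with
$\bar Y+c\hat\varepsilon_L\le\epsilon_o\delta L$. For
$\be\le\hat\varepsilon_L$, Lemma~\ref{lem:step} applies to $\bu^*$, and
\begin{align*}
Y_{t+1}&\le V_{t+1}+c\be\\
&\le Y_t+\frac{\gamma_s}{\epsilon_oL}Y_t-\epsilon_o\sigma_t+c\be\\
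&\le Y_t-\Bigl(\epsilon_o-\frac{\gamma_s\gamma_{\bar Y}}{\epsilon_oL}\Bigr)
\sigma_t+c\be,
\end{align*}
where the last line uses Step~I. The bracket equals $\tilde\alpha_L$. Thus
\eqref{eq:main} holds at time $t$, with a constant $c_L$ independent of
$t$, $\be$, and $\hat\varepsilon_L$.

\textbf{Step III.} Since $0<\tilde\alpha_L<\epsilon_o\le\gamma_{\bar Y}$,
we have $q\in(0,1)$. Substituting
$\sigma_t\ge(Y_t-c_L\be)/\gamma_{\bar Y}$ into \eqref{eq:decrease} gives
\begin{equation}\label{eq:contract}
Y_{t+1}\le qY_t+2c_L\be.
\end{equation}
Reduce $\hat\varepsilon_L$ so that $2c_L\hat\varepsilon_L\le(1-q)\bar Y$.
Then $Y_{t+1}\le\bar Y$. By induction, \eqref{eq:main} and
\eqref{eq:contract} hold for all $t\ge t_0$. Iterating \eqref{eq:contract}
and applying \eqref{eq:bounds} at $t$ and $t_0$ gives \eqref{eq:exp}.
Finally, $\|e_t-\tilde e_t\|\le\sqrt{p\iota}\,\be$, and $x_t-\Pi w_t$ and
$y_t$ are fixed linear functions of $e_t$. The remaining assertions
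therefore follow from \eqref{eq:exp}.
\end{proof}

\end{document}
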